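# A short proof of the limit theorem for the regression depth median, and the uniqueness of its limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fit of largest regression depth is a robust analogue of the median. Zuo (2018) stated that, after root-$n$ scaling, it converges in distribution to the unique maximizer of a max–min functional of a Gaussian process.

This article gives a short proof of the convergence under weaker hypotheses, with no moment condition. The proof gives Zuo's conclusion whenever the limiting maximizer is unique.

The uniqueness claim itself is false under the stated hypotheses, as an example with one regressor shows. We prove it for simple regression under a positivity condition, and in every dimension under an additional condition that covers normal and uniform designs.

**AMS Classification:** Primary 62G20; Secondary 62G05, 60G15.

**Key words:** regression depth, deepest fit, limiting distribution, best uniform approximation.

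## 1 Introduction

Data depth orders multivariate observations from the center outward, and a deepest point plays the part of a median. The best known instance is halfspace depth (Tukey, 1975). Rousseeuw and Hubert (1999) (RH99) carried the idea over to the linear model
$$y=w'\beta+\text{error},\qquad w=(1,x')',\quad x\in\mathbb R^{p-1},\quad p\ge2,$$
where a prime denotes transposition.

Bai and He (1999) (BH99) found a limit of max–min type for the deepest regression fit. Nolan (1999) and Massé (2002) obtained such limits for the Tukey median. Zuo (2018) (Z18) treated the regression case under different hypotheses in his Theorem 5.1, which is our subject. His proof passes through consistency, the root-$n$ rate, a series of lemmas on the limit process, and the argmax theorem.

**That theorem cannot be proved exactly as printed.** Its limit is meant to be a single random point, and Lemma 5.4 of Z18 asserts that it is. Example 5.1 below satisfies all the hypotheses, yet has a segment of limiting maximizers with positive probability. We prove the following.

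- Under the hypotheses of Z18, less the moment condition, every subsequential limit of the scaled estimator maximizes the limit process. The convergence stated in Z18 therefore holds whenever that maximizer is almost surely unique (Theorem 5.1). The proof uses one sandwich inequality, Donsker's theorem and convexity.
- The maximizer is almost surely unique under explicit additional conditions (Theorem 5.2). For $p=2$ this takes a few lines. For $p\ge3$ our argument is longer than the invalid one it replaces.

No lemma of Z18 is used. The earlier papers above address uniqueness under their own hypotheses, and we neither use nor assess those arguments.

Section 2 fixes the definitions and hypotheses. Section 3 proves a uniform expansion, Section 4 gives consistency, and Section 5 treats the limit. The textbook results that we use, T1–T5, are stated in the Appendix.

## 2 Regression depth of Rousseeuw and Hubert (1999)

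Let $P$ be the law of $(x,y)$, and $P_n$ the empirical law of an i.i.d. sample. Write $S$ for the unit sphere of $\mathbb R^p$, $e_1,\dots,e_p$ for the standard basis, and $\sigma_v=\operatorname{sgn}(v'w)$. The Euclidean norm is $|\cdot|$ and the supremum norm on $S$ is $\|\cdot\|$. A function on $S$ is evaluated at a nonzero vector by normalizing that vector.

**Definition 2.1** Put $A(\beta,v)=\{(y-w'\beta)\,v'w\ge0\}$ and $h(\beta,v)=P(A(\beta,v))$. The depth of RH99, in the form used in Z18, is
$$\mathrm{RD}(\beta;P)=\inf_{v\in S}h(\beta,v).$$
Let $Q_n$ be the set of maximizers of $\mathrm{RD}(\cdot;P_n)$. It is nonempty because this function takes finitely many values. The estimator $\beta_n^*$ is any measurable choice from the closed convex hull of $Q_n$. This includes the average of the maximizers, which Z18 uses.

Let $\beta^*$ maximize $\mathrm{RD}(\cdot;P)$, with value $\alpha^*$. Replacing $y$ by $y-w'\beta^*$, we take $\beta^*=0$. The hypotheses keep their labels from Z18.

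- **C2′:** There are $\kappa,\delta_0>0$ with $\sup_{|\beta|\ge\delta}\mathrm{RD}(\beta;P)<\alpha^*-\kappa\delta$ for $0<\delta\le\delta_0$.
- **A1:** For each fixed $v\in S$, $h(\beta,v)=h(0,v)+g(v)\cdot\beta+o(|\beta|)$.
- **A2:** $h(0,v)=\alpha^*$ for all $v\in S$.
- **A3:** $g$ is continuous on $S$.

**Remarks 2.1**

(I) The constant $\kappa$ does not depend on $\delta$, as required in Remarks 4.3 and Lemma 4.3 of Z18.

(II) We assume neither the moment condition A0 of Z18 nor uniformity in $v$ in A1. ■

**Example 2.1** Suppose $E|w|<\infty$ and $P(v'w=0)=0$ for all $v\in S$. Given $x$, let $y$ have median zero and a density that is bounded by a constant and continuous at zero, with value $f(x)$ there. Assume $P(f(x)>0)>0$.

Then $h(0,v)=1/2$, and dominated convergence gives A1 and A3 with
$$g(v)=-E[f(x)\,\sigma_v\,w].\tag{1}$$
For $s\in S$ we have $\mathrm{RD}(\lambda s;P)\le h(\lambda s,s)$. The right side is nonincreasing in $\lambda$ and equals $\frac12-\lambda E[f|s'w|]+o(\lambda)$ as $\lambda\downarrow0$, uniformly in $s$. Since $\min_{s\in S}E[f|s'w|]>0$, C2′ and A2 hold too. ■

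## 3 Preliminary results

**Lemma 3.1** Assume C2′ and A1–A3. Then:

(i) $P(|y|\le t|w|)=O(t)$ as $t\downarrow0$.

(ii) A1 holds uniformly in $v$.

(iii) $\min_{v\in S}g(v)\cdot s\le-\kappa|s|$ for all $s\in\mathbb R^p$.

(iv) $\alpha^*=1/2$, $P(v'w=0)=0$ for all $v\in S$, and $g$ is odd.

**Proof:** Let $D(\beta,v)=1_{A(\beta,v)}-1_{A(0,v)}$. Checking signs at a fixed $(x,y)$ shows two things. First, $D(\beta,v)=0$ unless $|y|\le|w'\beta|$. Second, as $v$ varies, $D(\beta,v)$ is a nonincreasing function of the sign of $(v'w)(\beta'w)$.

(i) We have $1\{|y|<|w'\beta|\}\le-D(\beta,\beta)-D(-\beta,-\beta)$. Taking $\beta=te_j$ and using A1 at $\pm e_j$ gives $P(|y|<t|w_j|)=O(t)$. Now sum over $j$, using $|w|<p\max_j|w_j|$.

(ii) By compactness, it suffices to show that $t_n^{-1}ED(t_ns_n,v_n)\to g(v)\cdot s$ whenever $t_n\downarrow0$ and $s_n\to s$, $v_n\to v$ in $S$. Fix a small $\varepsilon>0$ and put $v^\pm=v\pm\varepsilon s$. For large $n$ we have $|v^\pm-v_n\mp\varepsilon s_n|<\varepsilon^2$. Hence on $\{|s_n'w|>\varepsilon|w|\}$ the number $(v^\pm-v_n)'w$ has the sign of $\pm s_n'w$, so that
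$$D(t_ns_n,v^+)\le D(t_ns_n,v_n)\le D(t_ns_n,v^-).$$
Off that set, all three terms vanish unless $|y|\le\varepsilon t_n|w|$. By (i) and A1 at the fixed directions $v^\pm$, every limit point of our sequence lies between $g(v^+)\cdot s-C\varepsilon$ and $g(v^-)\cdot s+C\varepsilon$. Let $\varepsilon\to0$ and use A3.

(iii) By (ii) and A2, $\mathrm{RD}(ts;P)=\alpha^*+t\min_vg(v)\cdot s+o(t)$. Compare this with C2′.

(iv) By (i), $P(y=0)=0$, so $2\alpha^*=h(0,v)+h(0,-v)=1+P(v'w=0)$. The choice $v=e_1$ gives $\alpha^*=1/2$, and then $P(v'w=0)=0$ for every $v$. Finally, $h(\beta,v)+h(\beta,-v)\ge1$ with equality at $\beta=0$, so its gradient $g(v)+g(-v)$ vanishes. ■

## 4 Consistency

**Theorem 4.1** Under C2′, $\sup_{\beta\in Q_n}|\beta-\beta^*|$ tends to zero almost surely and is $O_p(n^{-1/2})$. The same is therefore true of $|\beta_n^*-\beta^*|$.

**Proof:** Each $A(\beta,v)$ is the set where a quadratic polynomial in $(x,y)$ is nonnegative. By T1, $\Delta_n=\sup_{\beta,v}|(P_n-P)A(\beta,v)|$ tends to zero almost surely and is $O_p(n^{-1/2})$. For $\beta\in Q_n$,
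$$\alpha^*-2\Delta_n\le\mathrm{RD}(\beta;P)\le\alpha^*-\kappa\min(|\beta|,\delta_0).\qquad■$$

## 5 Limiting distribution

Put $G_n(v)=\sqrt n(P_n-P)A(0,v)$. By T1, $G_n$ converges in $\ell^\infty(S)$ to a $P$-Brownian bridge $G$. For $Z\in\ell^\infty(S)$ define
$$M(Z,s)=\inf_{v\in S}\{Z(v)+g(v)\cdot s\}.$$

**Theorem 5.1** Assume C2′ and A1–A3. Every subsequence of $(G_n,\sqrt n(\beta_n^*-\beta^*))$ has a further subsequence converging in distribution to a pair $(G,\hat s)$ in which $\hat s$ almost surely maximizes $M(G,\cdot)$. In particular, if $M(G,\cdot)$ has almost surely only one maximizer, then
$$\sqrt n(\beta_n^*-\beta^*)\xrightarrow{d}\arg\max_s\inf_{v\in S}\{G(v)+g(v)\cdot s\}.$$

**Proof:** The function $M(Z,\cdot)$ is continuous and concave. By Lemma 3.1(iii), $M(Z,s)\le\|Z\|-\kappa|s|$, while $M(Z,0)\ge-\|Z\|$. So maximizers exist, and they satisfy $|s|\le2\|Z\|/\kappa$. The loss
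$$\ell(Z,s)=\max_{\tilde s}M(Z,\tilde s)-M(Z,s)$$
is nonnegative, jointly continuous, and convex in $s$.

Let $M_n(s)=\sqrt n\{\mathrm{RD}(s/\sqrt n;P_n)-\alpha^*\}$. By A2,
$$M_n(s)=\inf_{v\in S}\Big\{\sqrt n(P_n-P)A(s/\sqrt n,v)+\sqrt n\big[h(s/\sqrt n,v)-h(0,v)\big]\Big\}.$$
Fix $R>0$. Uniformly in $v$ and $|s|\le R$, the second term is $g(v)\cdot s+o(1)$ by Lemma 3.1(ii). The first term is uniformly $G_n(v)+o_p(1)$ by T1, because
$$P\big(A(\beta,v)\triangle A(0,v)\big)\le P(|y|\le|\beta||w|)\to0\quad\text{as }\beta\to0.$$
Thus $\varepsilon_n=\sup_{|s|\le R}|M_n(s)-M(G_n,s)|=o_p(1)$.

By Theorem 4.1 and the tightness of $\|G_n\|$, the maximizers of both $M_n$ and $M(G_n,\cdot)$ lie in $\{|s|\le R\}$ with limiting probability as close to one as we wish, once $R$ is large. On that event $\ell(G_n,\cdot)\le2\varepsilon_n$ on $\sqrt nQ_n$, and hence on its closed convex hull. Therefore
$$\ell(G_n,\sqrt n\beta_n^*)=o_p(1).$$

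By T2, subsequential limits $(G,\hat s)$ exist, and continuity of $\ell$ gives $\ell(G,\hat s)=0$ almost surely. If the maximizer is unique, all these limits have the same law. ■

It remains to decide when the maximizer is unique. By Lemma 3.1, $1_{A(0,v)}=\frac12(1+\operatorname{sgn}(y)\sigma_v)$ almost surely, with mean $\frac12$. Hence
$$\operatorname{Cov}(G(u),G(v))=\tfrac14E\sigma_u\sigma_v,\qquad\operatorname{Var}(G(u)-G(v))=d(u,v):=P(\sigma_u\ne\sigma_v).$$
The paths of $G$ are odd and $d$-continuous. In particular they are continuous on $S$, and $G(u)=G(v)$ whenever $d(u,v)=0$. Since $g$ is also odd,
$$-M(G,s)=\max_v\{G(v)+g(v)\cdot s\}=\|G+g\cdot s\|.$$
So the limit solves a problem of best uniform approximation.

**Example 5.1** (Uniqueness can fail.) Let $p=2$ and let $x$ be uniform on $[0,1]$. Given $x$, let $y\in[-1,1]$ have density $|y|$ if $x\le\frac12$, and density $\frac12$ if $x>\frac12$. By Example 2.1, C2′ and A1–A3 hold with $f=\frac12 1\{x>\frac12\}$. All moments are finite.

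The possible sign patterns are $\sigma_v=\pm\operatorname{sgn}(\tau-x)$ with $\tau\in[0,1]$, and $G(v)=\frac12\int_0^1\sigma_v\,dW$ for a Brownian motion $W$. By (1),
$$-M(G,s)=\max_{0\le\tau\le1}\big|Y_s(\tau)-\tfrac12Y_s(1)\big|,\qquad Y_s(\tau)=W(\tau)-\int_{1/2}^{\max(\tau,1/2)}w's\,dx.$$
With positive probability, $W$ has its maximum over $[0,\frac12]$ in $(10,11)$, its minimum there in $(-11,-10)$, and $|W|<1$ on $[\frac12,1]$. Write that maximum and minimum as $m\pm\rho$, so that $|m|<\frac12$ and $\rho>10$.

Since $Y_s=W$ on $[0,\frac12]$, we have $-M(G,s)\ge\rho$ for every $s$. For $|\theta|\le1$, choose $s$ so that
$$w's=2W(1)-4m+\theta\,(x-\tfrac34).$$
Then $\frac12Y_s(1)=m$ and $|Y_s-m|<4$ on $[\frac12,1]$, so $-M(G,s)=\rho$. All these $s$ are maximizers. ■

The example works because the density of $y$ at zero vanishes on part of the design. The first condition below excludes this.

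- **A4:** $g$ has the form (1), with $f>0$ and $E[f|w|]<\infty$.
- **A5:** $x$ has a density $q$ that vanishes outside an open convex set $\Omega$. The functions $q$ and $f$ are positive and continuous on $\Omega$, and $f$ and $|w|^{p+2}q$ are bounded.

**Theorem 5.2** Assume C2′ and A1–A4. If $p=2$, or if A5 holds, then $M(G,\cdot)$ has almost surely exactly one maximizer. The convergence in Theorem 5.1 therefore holds.

**Proof:** For $Z\in C(S)$ put $V(Z)=\min_s\max_v\{Z(v)+g(v)\cdot s\}$. As before, the minimizers satisfy $|s|\le2\|Z\|/\kappa$.

Call a probability measure $\mu$ on $S$ *balanced* if $\int g\,d\mu=0$. Then $\int Z\,d\mu\le V(Z)$, and we call $\mu$ *optimal* if equality holds. For any minimizer $s$, a balanced measure is optimal exactly when it is carried by the points where $Z+g\cdot s$ is largest. The $g$-values of these points have $0$ in their convex hull, since otherwise a separating direction would lower the maximum. By Carathéodory's theorem, some optimal measure is carried by at most $p+1$ points.

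Call a path of $G$ a *tie* if it has two minimizers $s_1\ne s_2$. For a tie, put $u=(s_1-s_2)/|s_1-s_2|$, and take an optimal measure $\sum_{i=1}^k\lambda_i\delta_{v_i}$ with $k$ as small as possible. We have $V(G)>0$, since otherwise $g\cdot u\equiv0$. Moreover $2\le k\le p+1$, and
$$g(v_i)\cdot u=0,\qquad v_i\ne\pm u,\qquad v_i\ne\pm v_l\ \ (l\ne i),\qquad0\notin\operatorname{conv}\{g(v_l):l\ne i\}.\tag{2}$$
The first relation holds because $v_i$ maximizes both $G+g\cdot s_1$ and $G+g\cdot s_2$. The second, and $k\ge2$, follow from $g(v)\cdot v<0$. The third follows from oddness and $V(G)>0$, and the last from the minimality of $k$.

*The case $p=2$.* The vectors $g(v_i)$ are nonzero and collinear. After relabeling, $g(-v_1)=\lambda g(v_2)$ with $\lambda\ge1$. By (1),
$$0\ge(\lambda-1)\,g(v_2)\cdot v_2=\{g(-v_1)-g(v_2)\}\cdot v_2=2E\big[f|v_2'w|;\ \sigma_{-v_1}\ne\sigma_{v_2}\big].$$
Thus $d(-v_1,v_2)=0$, so $G+g\cdot s_1$ takes the same value at $-v_1$ and at $v_2$. This says $-V(G)=V(G)$, a contradiction.

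*The case of A5.* The idea is to add small bumps to a tie, next to the points $v_i$. This has a bounded cost in probability, but it moves the path into an event whose probability tends to zero.

The density of $w/|w|$ on the sphere is $|w|^pq$, and $f|w|^{p+1}q$ is bounded. Hence, for $a,z\in S$,
$$d(a,z)+|g(a)-g(z)|\le C|a-z|,\qquad P(|a'w|<t)\le Ct.\tag{3}$$
Let $B(v,r)$ denote a closed ball in $S$. Call $v$ *interior* if the hyperplane $H_v=\{x:v'w=0\}$ meets $\Omega$. We need three lemmas.

**Lemma 5.1** Almost surely, for all $s$, every maximizer of $G+g\cdot s$ is interior.

**Proof:** If $v$ is not interior, then $\sigma_v$ is constant on $\Omega$, so $d(v,e_1)=0$ or $d(v,-e_1)=0$. It therefore suffices to show that $e_1$ is never a maximizer or a minimizer.

Let $v_\theta=e_1\cos\theta+e_2\sin\theta$ for $0\le\theta\le\pi$. The sets $\{\sigma_{v_\theta}\ne\sigma_{e_1}\}$ increase with $\theta$, and their probability $\tau$ runs continuously from $0$ to $1$. So $G(v_\theta)-G(e_1)$ is a Brownian motion at time $\tau$. By the law of the iterated logarithm, its ratio to $\sqrt\tau$ is unbounded above and below as $\tau\downarrow0$. On the other hand, $|g(v_\theta)-g(e_1)|\le C\sqrt\tau$ by Cauchy–Schwarz, since A5 gives $E|w|^2<\infty$. ■

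For $a\in S$ and $0<t<\frac12$, define
$$\zeta_a=2G(a)-G(a+te_1)-G(a-te_1),\qquad b_a(z)=\operatorname{Cov}(\zeta_a,G(z)).$$
Since $e_1'w=1$, we have $b_a(z)=\frac12E[\sigma_a\sigma_z;\,|a'w|<t]$. Hence $\operatorname{Var}\zeta_a=2b_a(a)$ and $|b_a(z)|\le b_a(a)\le Ct$.

**Lemma 5.2** Let $v$ be interior and $u\in S\setminus\{\pm v\}$. There is $c\in(0,1)$ such that, for $a$ near $v$ and $t$ small:

(i) $g(v+tu)\cdot u\le g(v)\cdot u-ct$.

(ii) $b_a(a)\ge ct$, and $b_a(z)\le(1-c)b_a(a)$ whenever $|z-a|\ge t$.

(iii) As $a\to v$ and $t\to0$, $b_a(z)/t\to0$ uniformly for $z$ outside any fixed neighborhood of $\{v,-v\}$.

**Proof:** Choose a small ball $\Gamma\subset\Omega$ centered at a point of $H_v\setminus H_u$. We may assume that $q$, $f$ and $|u'w|$ are bounded away from zero on $\Gamma$, and that $|w|\le R$ there. For $a,\tilde a\in S$ near $v$,
$$P(x\in\Gamma,\ \sigma_a\ne\sigma_{\tilde a})\ge c_1|a-\tilde a|.\tag{4}$$
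To see this, let $\Gamma_S$ be the image of $\Gamma$ on the sphere, and let $a_\theta$ be the unit-speed arc from $a$ to $\tilde a$. The set in (4) has spherical area $\int d\theta\int_{\Gamma_S\cap a_\theta^\perp}|\dot a_\theta\cdot\omega|\,d\omega$. The inner integral is bounded below, because its domain contains a cap of fixed radius in $S\cap a_\theta^\perp$.

(i) By (1), $\{g(v)-g(v+tu)\}\cdot u=2E[f|u'w|;\,\sigma_{v+tu}\ne\sigma_v]$. Apply (4).

(ii) We have $b_a(a)-b_a(z)=P(|a'w|<t,\ \sigma_a\ne\sigma_z)$. Take $\tilde a$ on a shortest arc from $a$ to $z$, with $|a-\tilde a|=t/(2R)$. Up to a null set, this event contains the event in (4), so its probability is at least $c_1t/(2R)$. The choice $z=-a$ gives the first claim, and $b_a(a)\le Ct$ gives the second.

(iii) By compactness, we may let $z\to z_0\ne\pm v$. Write $\bar a$ for the last $p-1$ coordinates of $a$. Slicing the slab $\{|a'w|<t\}$ into hyperplanes gives
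$$\frac{b_a(z)}t=\frac1{2|\bar a|}\int_{-1}^1\operatorname{sgn}(\theta)\Big(\int_{\{a'w=\theta t\}}\sigma_z\,q\Big)d\theta.$$
The function $\sigma_{z_0}q$ is continuous off $H_{z_0}\cup\partial\Omega$, and this set meets $H_v$ in a null subset of $H_v$. By dominated convergence, the inner integral tends boundedly to $\int_{H_v}\sigma_{z_0}q$. This limit does not depend on $\theta$, so the outer integral tends to zero. ■

**Lemma 5.3** There is a constant $K$ such that the following holds almost surely. For any $v_1,\dots,v_k\in S$ with $k\le p+1$, and all large $m$, at least half of the indices $j\le m$ are *good*, meaning that with $r=2^{-j}$,
$$|G(a)-G(v_i)|\le K\sqrt r\qquad\text{for all }i\text{ and all }a\in B(v_i,3r).$$

**Proof:** Put
$$X_m(v)=\sum_{j=1}^m2^{j/2}\sup\{G(a)-G(\tilde a):a,\tilde a\in B(v,4\cdot2^{-j})\}.$$
By (3) and Dudley's bound (T3), $\mathbb EX_m(v)\le Cm$. Also, $X_m(v)$ is a supremum of centered Gaussian variables $\sum_j2^{j/2}\{G(a_j)-G(\tilde a_j)\}$. The covariance of the $j$th and $l$th increments is at most $\min\{d(a_j,\tilde a_j),d(a_l,\tilde a_l)\}$ in absolute value. So each of these variables has variance at most $C\sum_{j,l\le m}2^{-|j-l|/2}=O(m)$.

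Gaussian concentration (T3) now gives a constant $K_0$ with $\mathbb P(X_m(v)>K_0m)\le e^{-pm}$. Take a $2^{-m}$-net of $S$ with $O(2^{(p-1)m})$ points. By Borel–Cantelli, almost surely $X_m\le K_0m$ on the whole net for all large $m$. Apply this at the net points nearest to the $v_i$, and take $K=2(p+1)K_0$. ■

We now finish the proof of the theorem. Fix integers $k\in[2,p+1]$ and $L\ge3$. For $j\ge1$, put $r=2^{-j}$ and $t=r/L$, and let $N$ be a maximal $t$-separated subset of $S$. Call $\mathbf a=(a_1,\dots,a_k)\in N^k$ *admissible* if $b_{a_i}(a_i)\ge t/L$ for all $i$. For such $\mathbf a$, define
$$\phi_{\mathbf a}=\sum_i\frac{b_{a_i}}{b_{a_i}(a_i)},\qquad\xi_{\mathbf a}=L\sqrt r\sum_i\frac{\zeta_{a_i}}{b_{a_i}(a_i)}.$$
Then $\|\phi_{\mathbf a}\|\le k$, $\operatorname{Cov}(\xi_{\mathbf a},G(\cdot))=L\sqrt r\,\phi_{\mathbf a}$, and $\operatorname{Var}\xi_{\mathbf a}\le2k^2L^4$.

Let $V_k(Z)$ be the maximum of $\int Z\,d\mu$ over balanced measures carried by at most $k$ points. Both $V$ and $V_k$ are 1-Lipschitz. By T5, choose a Borel map $Z\mapsto\mu_Z$ giving an optimal measure carried by at most $p+1$ points. Set
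$$T_{\mathbf a}=\big\{Z:\ 0<V(Z)-V_k(Z)\le2kL\sqrt r,\ \ \mu_Z(B(a_i,t))>0\text{ for all }i\big\}.$$
Let $\mathcal E_j$ be the event that, for some admissible $\mathbf a$, both $G+L\sqrt r\,\phi_{\mathbf a}\in T_{\mathbf a}$ and $\xi_{\mathbf a}\le L^4$.

*Step 1: the events $\mathcal E_j$ are rare.* A point of $S$ is within $t$ of at most $3^p$ points of $N$. So each $Z$ belongs to at most $((p+1)3^p)^k$ of the sets $T_{\mathbf a}$. By the Cameron–Martin formula (T4),
$$\mathbb P(\mathcal E_j)\le e^{(1+k^2)L^4}\sum_{\mathbf a}\mathbb P(G\in T_{\mathbf a})\le C_{k,L}\,\mathbb P\big(0<V(G)-V_k(G)\le2kL\sqrt r\big)\longrightarrow0.$$
Fatou's lemma shows that almost surely, for all $k$ and $L$,
$$\liminf_{m\to\infty}\frac1m\sum_{j\le m}1_{\mathcal E_j}=0.\tag{5}$$

*Step 2: a tie violates (5).* Fix a tie for which Lemmas 5.1 and 5.3 hold, with $k,u,v_i,\lambda_i$ as in (2). Let $c$ be a constant that serves in Lemma 5.2 for every $v_i$. We show that, for a sufficiently large fixed $L$, the path lies in $\mathcal E_j$ for all large good $j$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $j\to\infty$.

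Choose $a_i\in N$ within $t$ of the unit vector along $v_i+ru$, and put $B_i=B(a_i,t)$. These balls are disjoint for large $j$. By Lemma 5.2(ii), $\mathbf a$ is admissible when $L\ge1/c$. The three directions in $\zeta_{a_i}$ lie in $B(v_i,3r)$, so $|\zeta_{a_i}|\le4K\sqrt r$. Thus $\xi_{\mathbf a}\le4kKL^3\le L^4$ for large $L$. By (2), (3) and Lemma 5.2(i), for large $L$,
$$g\cdot u\le-cr+2Cr/L<0\quad\text{on }\textstyle\bigcup_iB_i.\tag{6}$$
The pairs $\{\pm v_i\}$ have disjoint neighborhoods, so Lemma 5.2(ii) and (iii) give
$$\phi_{\mathbf a}(a_i)=1+o(1),\qquad\phi_{\mathbf a}\le1+o(1)\text{ on }S,\qquad\phi_{\mathbf a}\le1-c+o(1)\text{ off }\textstyle\bigcup_iB_i.$$

Put $\tilde G=G+L\sqrt r\,\phi_{\mathbf a}$. Let $\tilde s$ be a minimizer for $\tilde G$, and let $\nu$ be any optimal measure for $\tilde G$. Let $\eta$ be the mass of $\nu$ outside the balls $B_i$. Since $\tilde s=O(1)$, $\sum_i\lambda_ig(a_i)=O(r)$ and $\sum_i\lambda_iG(v_i)=V(G)$, we have
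$$V(\tilde G)\ge\sum_i\lambda_i\{\tilde G(a_i)+g(a_i)\cdot\tilde s\}\ge V(G)+(L-K-o(1))\sqrt r.$$
Since $\nu$ is balanced, we also have
$$V(\tilde G)=\int\tilde G\,d\nu\le V(G)+L\sqrt r\,(1-c\eta+o(1)).$$
Together these give $\eta\le K/(cL)+o(1)$.

Let $\gamma>0$ be the least distance from $0$ to the convex hulls in (2). If $\nu(B_i)=0$ for some $i$, then $\int g\,d\nu=0$ forces $(1-\eta)\gamma\le\eta\max_S|g|+O(r)$. This is impossible for large $L$. So $\nu$ gives mass to every $B_i$, and by (6) it also gives mass to the complement of their union.

Thus no optimal measure for $\tilde G$ is carried by $k$ points, and $V_k(\tilde G)<V(\tilde G)$. Since $V_k(G)=V(G)$, the difference is at most $2\|\tilde G-G\|\le2kL\sqrt r$. Hence $\tilde G\in T_{\mathbf a}$, and the path lies in $\mathcal E_j$.

By Lemma 5.3, the lower limit in (5) is at least $\frac12$ for this path. Ties therefore have probability zero. ■

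**Remarks 5.1**

(I) By Example 2.1, Theorem 5.2 applies in every dimension when $x$ is nondegenerate normal, or uniform on a bounded open convex set. It suffices that the error be independent of $x$, with median zero and a bounded density that is continuous and positive at zero.

(II) The proof of Lemma 5.4 in Z18 has two gaps. When the active gradients span a line, it asserts that $\max M\ge0$, which fails in Example 5.1. When they span $r\ge2$ dimensions, it solves $r$ linear equations in $p$ unknowns uniquely, which requires $r=p$.

(III) For $p\ge3$, regularity of $g$ does not give uniqueness for every continuous odd path. Take $p=3$, $g(v)=-v$ and $Z(v)=(1-|v_3|)\operatorname{Re}(v_1+iv_2)^3$, where subscripts now denote coordinates. Then $Z=1$ at three equatorial points that sum to zero, so $\|Z+g\cdot s\|\ge1$ for all $s$. Equality holds for every $s=\theta e_3$ with $|\theta|\le1$.

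(IV) Outside the cases of Theorem 5.2, uniqueness remains a hypothesis for the last assertion of Theorem 5.1. We do not determine which maximizer the estimator approaches when the limit has ties.

(V) Several ingredients come from earlier work.

- The localization in Theorem 5.1 is the standard one, used also in Z18. A set-valued argmax conclusion appears in Ferger (2004).
- The sandwich in Lemma 3.1 follows the pattern of Pólya's theorem on monotone functions.
- Optimal measures are classical in approximation theory (Rivlin and Shapiro, 1961), and the case $p=2$ is a Haar-type argument. Garkavi (1964) studied generic uniqueness in the sense of category.
- The closest precedent that we know for Steps 1 and 2 is Cattaneo, Cox, Jansson and Nagasawa (2025). They use the Cameron–Martin theorem and shift equivariance to show that a Gaussian argmax has atomless coordinates. Our process has no such equivariance, and the local bumps take its place. ■

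## Appendix: Standard tools

Weak convergence and probabilities of suprema are understood as in van der Vaart and Wellner (1996) (VW96).

**T1** [Pollard, 1984, Chapters II and VII; VW96, Sections 2.4–2.6]. The sets $\{\psi\ge0\}$, with $\psi$ a polynomial of bounded degree, form a suitably measurable VC class. For every $P$, $\sup_A|(P_n-P)A|\to0$ almost surely over this class. The process $\sqrt n(P_n-P)$ converges in $\ell^\infty$ to a tight $P$-Brownian bridge whose paths are uniformly continuous for $P(A\triangle\tilde A)$. Its oscillation over pairs with $P(A\triangle\tilde A)\le\delta_n$ is $o_p(1)$ whenever $\delta_n\to0$.

**T2** [VW96, Theorem 1.3.9, Lemmas 1.4.3 and 1.4.4]. If $X_n$ converges weakly to a tight limit and $Y_n$ are random vectors with $Y_n=O_p(1)$, then every subsequence of $(X_n,Y_n)$ has a weakly convergent subsequence.

**T3** [Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1]. Let $X$ be a bounded separable centered Gaussian process, with covering numbers $\mathcal N(\varepsilon)$ in its $L^2$ metric. Then $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. If all variances are at most $\varsigma^2$, then $\mathbb P(\sup X>\mathbb E\sup X+\lambda)\le e^{-\lambda^2/(2\varsigma^2)}$ for $\lambda>0$.

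**T4** [Bogachev, 1998, Section 2.4]. Let $\xi$ be a finite linear combination of values of $G$, and let $\psi=\operatorname{Cov}(\xi,G(\cdot))$. For Borel $T\subset C(S)$,
$$\mathbb P(G\in T)=\mathbb E\big[1\{G+\psi\in T\}\,e^{-\xi-\operatorname{Var}(\xi)/2}\big].$$

**T5** [Kuratowski and Ryll-Nardzewski, 1965]. Let $\mathcal X$ be Polish and $\mathcal Y$ compact metric. A closed subset of $\mathcal X\times\mathcal Y$ with a nonempty section over every point of $\mathcal X$ contains the graph of a Borel map. We take $\mathcal X=C(S)$, and let $\mathcal Y$ be the space of $p+1$ points of $S$ with probability weights.
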